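\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\minact}{\operatorname{MINACT}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bq}{\mathbf{q}}

\title{Online learning of slice-smooth functions on the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a function on $[0,1]^d$ can be learned online with bounded cumulative $p$-loss if it is only known to be smooth in each variable separately. Let $\F_{q,d}$ be the class of functions that satisfy $\int_0^1|g'|^q\le 1$ for every restriction $g$ to an axis-parallel line. Geneson and Zhou raised the question of when the optimal worst-case loss for this class is finite. For $d\ge2$ and $q>1$, we show that the critical exponent is
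\[
p^*=\max\Bigl\{d,\ \frac{(d-1)q}{q-1}\Bigr\}.
\]
The loss is finite for $p>p^*$ and infinite for $p<p^*$. At $p=p^*$ it is finite exactly when $p^*>2$ and $q\ne d$. We also find the optimal loss over $m$ trials up to a constant factor, and one learner attains it for all $p$ and $m$.

We then solve the finiteness problem when each coordinate has its own exponent $q_i\in(1,\infty)$. The critical exponent becomes the maximum of an explicit piecewise linear function. The loss at this exponent is finite unless the exponent is $2$ or $\sum_{i:\,q_i\le\tau}1/q_i=1$ for some $\tau$.
\end{abstract}

\noindent{\bf Keywords}: online learning; smooth functions; slice classes; worst-case error bounds

\section{Introduction}

We work in the real-valued mistake-bound model of \cite{KL,Long,GZ}. A learner $A$ faces an unknown function $f$ from a known class $\F$. In trial $t=0,1,\dots,m$ an adversary presents an input $x_t$, the learner guesses $\hat y_t$, and $f(x_t)$ is revealed. The first guess is free, so for $p>0$ the loss is $L_p(A,f,x)=\sum_{t=1}^m|\hat y_t-f(x_t)|^p$. Put
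\[
\opt_p(\F,m)=\inf_A\ \sup_{f\in\F,\ x_0,\dots,x_m}L_p(A,f,x),
\]
and define $\opt_p(\F)$ in the same way with the supremum also taken over $m$.

Write $\F_q$ for the class of absolutely continuous $g:[0,1]\to\R$ with $\|g'\|_q\le1$. By results of Kimber and Long \cite{KL}, Geneson and Zhou \cite{GZ}, and Xie \cite{Xie}, $\opt_p(\F_q)$ is finite exactly when $p>1$ and $q>1$. For several variables, Geneson and Zhou introduced the class $\F_{q,d}$ of functions on $[0,1]^d$ all of whose coordinate slices lie in $\F_q$. They singled out the question of when $\opt_p(\F_{q,d})$ is finite. They showed that it is infinite if $q=1$ or $p<d$, and finite if $q=\infty$ and $p>d$. Doron-Arad, Mehalel, and Mossel settled the remaining Lipschitz case in the revised version of their paper \cite[Theorem~A.6]{DMM}: the loss at $p=d$ is unbounded for $d=2$ and bounded for $d\ge3$.

For finite $q$, two upper bounds follow from known tools. Members of $\F_{q,d}$ are H\"older continuous, so the nearest neighbor rule has finite loss when $p>dq/(q-1)$. If $q>d$, then the entropy estimates for Sobolev balls in \cite{BS} and the entropy integral of \cite{DMM} give finite loss for $p>d$. The main difficulty is the range $q\le d$, where Sobolev functions need not even be bounded. For example, when $d=2$ and $q=3/2$, these results leave all of $2<p\le6$ undecided. We show that the loss in this example is finite if and only if $p\ge3$.

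\medskip
\noindent\textbf{From unbounded domains to the cube.}
Our approach comes from the work of Geneson, Singh, and Wang \cite{GSW} on unbounded domains. They proved that slice classes on $\R^d$ cannot be learned, by placing bumps along a slanted line so that each coordinate slice pays for at most one bump \cite[Theorem~8.3]{GSW}. They regarded this as a feature of unbounded domains. We wrap the slanted line around the cube, using the cells of an $n\times\dots\times n$ grid whose indices sum to a fixed residue modulo $n$. This gives $n^{d-1}$ independent bumps of height about $n^{-(1-1/q)}$. For $q<d$, no adversary can do better by more than a constant factor.

The matching learner extends a second idea from \cite{GSW}, which originates in \cite{KL}. In one variable, the increase in the action $\int (u')^2$ of the interpolant $u$ pays for the squared error divided by the distance to the nearest earlier input \cite[Theorem~7.1]{GSW}. In several variables with $q\le d$, the value at one point can be changed at arbitrarily small cost in action. The slice constraint forces such a change to have a minimum width, and this restores the argument.

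\medskip
\noindent\textbf{Results.}
Section~\ref{sec:def} defines slice classes with one exponent for each coordinate, together with their critical exponent $p^*$. Section~\ref{sec:lower} contains the adversary strategies. In Section~\ref{sec:equal} we analyze the learner that predicts with the consistent function of least action. This determines $\opt_p(\F_{q,d},m)$ up to a constant factor for all $p>0$, $q>1$, and $d\ge2$ (Theorem~\ref{thm:rates}), and it answers the question of Geneson and Zhou (Corollary~\ref{cor:GZ}). Our focus there is $q\le d$. We include $q>d$, where the arguments extend those of \cite{DMM}, to complete the classification.

In Section~\ref{sec:unequal} we prove our most general result, a necessary and sufficient condition for finite loss with arbitrary exponents $q_1,\dots,q_d\in(1,\infty)$ (Theorem~\ref{thm:general}). Section~\ref{sec:conc} lists some remaining questions.

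\section{Slice classes and their critical exponent}\label{sec:def}

Throughout, $d\ge2$, $\Omega=[0,1]^d$, and $q'=q/(q-1)$. We write $X\lesssim Y$ if $X\le CY$, where $C$ may depend on $d$, $p$, and the smoothness exponents. Boxes and cubes are axis-parallel, and $\avg_B$ is the average over $B$. The \emph{$q$-action} of a one-variable function $g$ is $\int|g'|^q$.

\begin{defn}
For $\bq=(q_1,\dots,q_d)\in(1,\infty)^d$, let $\F_\bq$ be the class of $f:\Omega\to\R$ such that, for each $i$, every slice of $f$ in direction $i$ lies in $\F_{q_i}$. For $s\ge0$ put
\[
a_i(s)=\min\Bigl\{q_i',\,1+\frac{s}{q_i}\Bigr\},\qquad P(s)=\sum_{i=1}^d a_i(s)-s,\qquad p^*=\max_{s\ge0}P(s).
\]
We call $\bq$ \emph{resonant} if $\sum_{i:\,q_i\le\tau}1/q_i=1$ for some $\tau$.
\end{defn}

In the constructions below, bumps of height about $h$ fill a total volume $h^s$. Their width in direction $i$ is $h^{a_i(s)}$, so there are about $h^{-P(s)}$ of them.

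\begin{obs}\label{obs:P}
Let $\sigma=\sum_i1/q_i$. Every maximizer of $P$ is at most $\max_iq_i'$, and one of the following holds.
\begin{enumerate}
\item $\bq$ is resonant, and $P=p^*$ on an interval of positive length.
\item $\bq$ is not resonant, $\sigma>1$, the maximizer is unique and positive, and $p^*>d$.
\item $\sigma<1$, the only maximizer is $0$, and $p^*=d$.
\end{enumerate}
If every $q_i$ equals $q$, then $p^*=\max\{d,(d-1)q'\}$, and $\bq$ is resonant exactly when $q=d$.
\end{obs}

\begin{proof}
Since $1+q_i'/q_i=q_i'$, the function $P$ is concave and piecewise linear, with $P(0)=d$ and right derivative $\sum_{i:\,q_i'>s}1/q_i-1$. This derivative vanishes on an interval exactly when $\bq$ is resonant. For equal exponents the only breakpoint is $q'$, and $P(q')=(d-1)q'$.
\end{proof}

For $\F_{\infty,d}$ we set $p^*=d$. By H\"older's inequality and Fubini's theorem, each $f\in\F_\bq$ satisfies
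\begin{equation}\label{eq:basic}
|f(\xi)-f(\zeta)|\le\sum_i|\xi_i-\zeta_i|^{1/q_i'},\qquad \int_Q|\partial_if|^{q_i}\le r^{d-1}
\end{equation}
for all $\xi,\zeta\in\Omega$ and all cubes $Q\subseteq\Omega$ of side $r$. We also use the following standard form of the Poincar\'e inequality.

\begin{lem}\label{lem:avg}
Let $v$ be continuous on $\Omega$ or on $\R^d$, and absolutely continuous on axis-parallel segments, with integrable partial derivatives.
\begin{enumerate}
\item If a box $B$ has sides $w_i$, and $B'\subseteq B$ is obtained by halving the sides with $i\in I$, then
\[
|\avg_{B'}v-\avg_Bv|\le2^d\sum_{i\in I}w_i\avg_B|\partial_iv|.
\]
\item If $\delta=\|\xi-\zeta\|_\infty>0$, then there are cubes $Q_0\supseteq Q_1\supseteq\cdots$ of sides $r_k=2^{-k}\delta$, all containing $\xi$ or all containing $\zeta$, such that
\[
|v(\xi)-v(\zeta)|\lesssim\sum_{k\ge0}r_k^{1-d}\int_{Q_k}|\nabla v|.
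\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) On a segment in direction $i$, the average of $v$ and its average over either half differ by at most $\int|\partial_iv|$. So halving side $i$ of $B$ changes the average by at most $w_i\avg_B|\partial_iv|$. Halve the sides one at a time, and note that every intermediate box has volume at least $2^{-d}|B|$.

(2) Take a cube $Q_0$ of side $\delta$ that contains both points. At one of them, $v$ differs from $\avg_{Q_0}v$ by at least $|v(\xi)-v(\zeta)|/2$. Halve $Q_0$ repeatedly toward that point, and use (1) and continuity.
\end{proof}

\section{Lower bounds from diagonal bumps}\label{sec:lower}

We say that $\F$ \emph{shatters} $N$ points at height $h$ if every assignment of the values $\pm h$ to these points extends to a member of $\F$.

\begin{obs}\label{obs:shatter}
If $\F$ shatters $N$ points at height $h$, then $\opt_p(\F,m)\ge\min\{m,N-1\}h^p$.
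\end{obs}

\begin{proof}
Query the points in turn, and reveal the value in $\{h,-h\}$ that is farther from the guess.
\end{proof}

We begin with the wrapped version of the construction in \cite{GSW}.

\begin{prop}\label{prop:diag}
For all $\bq$ and $p>0$, we have $\opt_p(\F_\bq,m)\gtrsim m^{1-p/p^*}$.
\end{prop}

\begin{proof}
Let $s$ maximize $P$, write $a_i=a_i(s)$, and let $0<h<1$. Cut $\Omega$ into equal cells, with $n_i=\lceil h^{-a_i}\rceil$ cells in direction $i$. Index them by $z\in\prod_i\{0,\dots,n_i-1\}$. Put $M=\lceil h^{-s}\rceil$, and select the cells for which $\sum_iz_i$ lies in the most common residue class modulo $M$. At least $\prod_in_i/M\ge h^{-p^*}/2$ cells are selected, and a row in direction $i$ contains at most $1+n_i/M$ of them.

In a selected cell with center $\zeta$, place the bump $\pm\frac h8\bigl(1-2\max_in_i|\xi_i-\zeta_i|\bigr)_+$. For any choice of signs, a slice of the sum in direction $i$ has $q_i$-action at most
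\[
\Bigl(1+\frac{n_i}{M}\Bigr)\Bigl(\frac{hn_i}{4}\Bigr)^{q_i}\frac1{n_i}
\le2^{-q_i}\bigl(h^{q_i-a_i(q_i-1)}+h^{q_i+s-a_iq_i}\bigr)\le1.
\]
Here we used $n_i\le2h^{-a_i}$, $a_i\le q_i'$, and $a_i\le1+s/q_i$. Thus the centers are shattered at height $h/8$. Choose $h$ so that $h^{-p^*}=2(m+1)$ and apply Observation~\ref{obs:shatter}.
\end{proof}

For resonant exponents, bumps with a logarithmic profile are cheaper on a typical line but more expensive on lines near the peak. We therefore have to spread out the peaks within each row, which we do with a second diagonal pattern.

\begin{lem}\label{lem:digits}
Let $U$ be a set of $u\ge2$ coordinates and let $b\ge2$ be an integer. There is a map $o:\Z^U\to\{0,\dots,b-1\}^U$ with the following property. If $z_i$ runs through $b^{u-1}$ consecutive integers and the other coordinates are fixed, then $(o_j(z))_{j\ne i}$ takes every possible value once.
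\end{lem}

\begin{proof}
Write $z_i\bmod b^{u-1}$ in base $b$, and label its digits $z_{ij}$ for $j\in U\setminus\{i\}$. Put $o_j(z)=\sum_{i\ne j}z_{ij}\bmod b$.
\end{proof}

\begin{prop}\label{prop:qd}
For $p>0$ and large $m$, we have $\opt_p(\F_{d,d},m)\gtrsim m^{1-p/d}(\log m)^{p(d-1)/d}$.
\end{prop}

\begin{proof}
Let $b\ge2$, $n=b^{d-1}$, $R=1/(4n)$, and $\rho=R/b$. Take $o$ from Lemma~\ref{lem:digits} with $U=\{1,\dots,d\}$. For each $z\in\{0,\dots,n-1\}^d$, define a peak $\zeta$ by $\zeta_j=z_j/n+R+2\rho\,o_j(z)$, and a bump
\[
\pm h\min\Bigl\{1,\ \frac{\log_+(R/\|\xi-\zeta\|_\infty)}{\log b}\Bigr\}.
\]
This bump vanishes outside the interior of cell $z$ of the grid of side $1/n$.

Fix an axis-parallel line. If a peak is at sup-norm distance $g$ from the line, then its bump contributes nothing to the $d$-action when $g\ge R$. Otherwise it contributes at most
\[
2\Bigl(\frac h{\log b}\Bigr)^d\int_{\max\{g,\rho\}}^\infty y^{-d}\,dy\lesssim\Bigl(\frac h{\log b}\Bigr)^d\max\{g,\rho\}^{1-d}.
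\]
Only one row of cells is involved. By Lemma~\ref{lem:digits}, its peaks project along the line to distinct points of a $(d-1)$-dimensional grid with spacing $2\rho$. Hence at most $(2^k+1)^{d-1}$ of them have $g\le2^k\rho$. Summing over $0\le k\le\lceil\log_2b\rceil$, the action of the slice is at most a constant times
\[
h^d(\log b)^{1-d}\rho^{1-d}=4^{d-1}h^dn^d(\log b)^{1-d}.
\]
So $\F_{d,d}$ shatters $n^d$ points at a height $h\gtrsim n^{-1}(\log b)^{(d-1)/d}$. Take the largest $b$ with $n^d\le m$ and apply Observation~\ref{obs:shatter}.
\end{proof}

Combining the two patterns handles every resonant vector.

\begin{prop}\label{prop:res}
If $\bq$ is resonant, then $\opt_{p^*}(\F_\bq)=\infty$.
\end{prop}

\begin{proof}
Choose $s$ in the interior of the interval where $P=p^*$, with $s\ne q_i'$ for all $i$. Let $U=\{i:q_i'>s\}$ and $u=|U|$. Then $\sum_{i\in U}1/q_i=1$, so $u\ge2$. Fix $0<\theta<1$.

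\smallskip\noindent
\textbf{Step 1: a cheap profile.}
Let $\chi:\R^U\to[0,1]$ be smooth, supported in $(-1/4,1/4)^U$, and equal to $1$ on $[-1/8,1/8]^U$. With $\Lambda=2^{\max_iq_i}$, put
\[
\psi(y)=\frac1\ell\sum_{k=1}^\ell\chi\bigl((\Lambda^{k/q_j}y_j)_{j\in U}\bigr).
\]
Then $\psi(0)=1$. At each point at most one summand has nonzero gradient. Since $\sum_{j\in U}1/q_j=1$, a change of variables gives $\int|\partial_i\psi|^{q_i}=\ell^{1-q_i}\int|\partial_i\chi|^{q_i}$. Fix $\ell$ so that this is less than $2^{-u}\theta$ for every $i\in U$.

The function $G_i=\int|\partial_i\psi|^{q_i}dy_i$ of the other $u-1$ coordinates is uniformly continuous. As $b\to\infty$, the average of $G_i(y-o/(2b))$ over $o\in\{0,\dots,b-1\}^{U\setminus\{i\}}$ converges uniformly in $y$ to a function bounded by $2^{u-1}\int G_i<\theta/2$. Fix $b$ so that all these averages are at most $\theta$.

\smallskip\noindent
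\textbf{Step 2: placing the bumps.}
Let $h$ be sufficiently small. Select cells as in Proposition~\ref{prop:diag}, but with $M=\lceil\theta h^{-s}\rceil$. At least $h^{-p^*}/(2\theta)$ cells are selected. In a selected cell $z$, use the coordinates $y_j=n_j\xi_j-z_j\in[0,1]$, and let $o$ be the value of the map in Lemma~\ref{lem:digits} at $(\lfloor z_j/M\rfloor)_{j\in U}$. Place the bump
\[
\pm\frac h8\,\psi\Bigl(\bigl(y_j-\tfrac14-\tfrac{o_j}{2b}\bigr)_{j\in U}\Bigr)\prod_{j\notin U}\bigl(1-|2y_j-1|\bigr).
\]
It vanishes on the boundary of the cell and has peak value $\pm h/8$.

\smallskip\noindent
\textbf{Step 3: checking the slices.}
If $i\notin U$, then $a_i(s)=q_i'<s$, so $n_i\le M$. A slice in direction $i$ meets at most one bump, and its $q_i$-action is at most $(h/4)^{q_i}n_i^{q_i-1}\le1$.

If $i\in U$, then $a_i(s)=1+s/q_i>s$, so $n_i/M\to\infty$ as $h\to0$. Along the selected cells of a row in direction $i$, the number $\lfloor z_i/M\rfloor$ takes consecutive values. Split these cells into at most $2n_i/(Mb^{u-1})$ blocks of at most $b^{u-1}$ consecutive cells. By Lemma~\ref{lem:digits} and Step~1, each block contributes at most $b^{u-1}\theta(h/8)^{q_i}n_i^{q_i-1}$. The action of the slice is therefore at most
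\[
\frac{2\theta}{M}\Bigl(\frac{hn_i}8\Bigr)^{q_i}\le2\cdot4^{-q_i}\le1.
\]
Observation~\ref{obs:shatter} now gives $\opt_{p^*}(\F_\bq)\ge8^{-p^*}/(4\theta)$, and $\theta$ was arbitrary.
\end{proof}

In the plane there is one more obstruction, which is already present for Lipschitz functions. Its unboundedness was shown with logarithmic bumps in \cite{DMM}. We give a proof that counts the trials.

\begin{prop}\label{prop:plane}
For large $m$, we have $\opt_2(\F_{\infty,2},m)\gtrsim\log\log m$.
\end{prop}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\ell\ge1$, let $\psi(\xi)=\chi(-\ell^{-1}\log(4|\xi|))$, with $\psi(0)=1$. Then $\psi$ is smooth, it vanishes for $|\xi|\ge1/4$, and $\int|\nabla\psi|^2\le C_0/\ell$ for an absolute constant $C_0$. Its gradient, Hessian, and Laplacian are bounded by some $H=\Theta(e^{2\ell})$. Put $\beta=1/(2H)$, let $M$ be the least even integer with $M\ge\max\{6,\ell/\beta\}$, and put $r_k=M^{-k}$.

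The adversary starts with $f_0=0$ and spends trial $0$ at a corner. In stage $k\ge1$ it cuts $\Omega$ into squares of side $r_k$, and calls a square \emph{active} if $|\nabla f_{k-1}|\le1/2$ throughout it. It queries the center $\zeta$ of each active square and reveals the value $f_{k-1}(\zeta)\pm\beta r_k$ that is farther from the guess. Adding the corresponding bumps $\pm\beta r_k\psi((\xi-\zeta)/r_k)$ to $f_{k-1}$ gives $f_k$. By induction $|\nabla f_k|\le1$, so $f_k\in\F_{\infty,2}$. Earlier inputs are vertices of the current grid because $M$ is even, so their values do not change.

The Hessian and Laplacian of $f_{k-1}$ are bounded by $\sum_{j<k}1/(2r_j)\le1/r_{k-1}$. Let $E_k=\int_\Omega|\nabla f_k|^2$. Integrating the cross term by parts, we get
\[
E_k\le E_{k-1}+\frac{2\beta}{M}+\frac{C_0\beta^2}{\ell}\le E_{k-1}+\frac{C_1\beta^2}{\ell},\qquad C_1=C_0+2.
\]
The gradient of $f_{k-1}$ varies by at most $\sqrt2/M<1/4$ on each square of stage $k$. So $|\nabla f_{k-1}|\ge1/4$ on the inactive squares, and their total area is at most $16E_{k-1}$. This is at most $1/2$ during the first $K=\lceil\ell/(32C_1\beta^2)\rceil$ stages. Each of those stages forces squared loss at least $\beta^2/2$, for a total of at least $\ell/(64C_1)$. The number of trials is at most $2M^{2K}\le\exp(\exp(O(\ell)))$.
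\end{proof}

\section{Sharp bounds for equal exponents}\label{sec:equal}

Fix $1<q<\infty$, and put $\alpha=1-1/q$ and $\kappa=\max\{2,q\}$. Define the \emph{action} of $u\in\F_{q,d}$ by
\[
J[u]=\sum_{i=1}^d\int_\Omega\phi(\partial_iu),\qquad
\phi(y)=\begin{cases}|y|^q,&q\le2,\\ |y|^q+y^2,&q>2.\end{cases}
\]
Then $0\le J[u]\le2d$. For $t\ge1$, let $V_t$ be the convex set of all $u\in\F_{q,d}$ that agree with $f$ at $x_0,\dots,x_{t-1}$. The learner $\minact$ takes a minimizer $u_t$ of $J$ on $V_t$ and guesses $u_t(x_t)$. In one variable this rule is linear interpolation. The analogous $H^1$ projection for Lipschitz functions appears in \cite{DMM}.

A minimizer exists. Indeed, by \eqref{eq:basic} a minimizing sequence has a uniformly convergent subsequence. Weak compactness in $L^q$ shows that the limit lies in $V_t$, and $J$ is weakly lower semicontinuous.

We write
\[
e_t=|u_t(x_t)-f(x_t)|,\qquad\delta_t=\min_{j<t}\|x_t-x_j\|_\infty,\qquad D_t=J[u_{t+1}]-J[u_t].
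\]
Since $V_{t+1}\subseteq V_t$, we have $D_t\ge0$ and $\sum_tD_t\le2d$. The next two lemmas concern a single trial, and we drop the subscript from $e_t$, $\delta_t$, and $D_t$.

\begin{lem}\label{lem:action}
Let $v=u_{t+1}-u_t$. If $q\ge2$, then $\int_\Omega(|\nabla v|^q+|\nabla v|^2)\lesssim D$. For every $q>1$ and every cube $Q\subseteq\Omega$ of side $r$,
\begin{equation}\label{eq:scale}
r^{1-d}\int_Q|\nabla v|\lesssim r^\alpha\min\Bigl\{1,\Bigl(\frac{D}{r^{d-1}}\Bigr)^{1/\kappa}\Bigr\}.
\end{equation}
\end{lem}

\begin{proof}
The midpoint of $u_t$ and $u_{t+1}$ lies in $V_t$, so
\[
D\ge J[u_t]+J[u_{t+1}]-2J[(u_t+u_{t+1})/2].
\]
For real $a\ne b$ we have
\[
|a|^q+|b|^q-2|(a+b)/2|^q\gtrsim(a-b)^2(|a|+|b|)^{q-2}.
\]
To see this, scale so that $|a|+|b|=1$. The ratio of the two sides is continuous and positive for $a\ne b$, and it has a positive limit at $a=b=\pm1/2$. With $S_i=|\partial_iu_t|+|\partial_iu_{t+1}|$, it follows that
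\[
\int_{\{S_i>0\}}(\partial_iv)^2S_i^{q-2}\lesssim D.
\]
If $q\ge2$, the first claim follows from $S_i\ge|\partial_iv|$ and the quadratic part of $\phi$.

By \eqref{eq:basic}, $\avg_QS_i^q\lesssim1/r$. Hence the left side of \eqref{eq:scale} is $O(r^\alpha)$. If $q\ge2$, then H\"older's inequality also bounds it by $O(D^{1/q}r^{1-d/q})$, which is the second bound in \eqref{eq:scale}. If $q<2$, then $0<2-q<q$, and the inequalities of Cauchy--Schwarz and Jensen give
\[
r^{1-d}\int_Q|\partial_iv|\lesssim r^{1-d}D^{1/2}\Bigl(\int_QS_i^{2-q}\Bigr)^{1/2}
\lesssim r^{1-d}D^{1/2}r^{(d-(2-q)/q)/2}=D^{1/2}r^{\alpha-(d-1)/2}.\qedhere
\]
\end{proof}

We now sum over scales. The splitting of the sum follows classical proofs of Sobolev inequalities, in particular those of Adams \cite{Adams} and Brezis and Wainger \cite{BW}.

\begin{lem}\label{lem:error}
For every integer $K\ge1$, the following hold with constants independent of $K$.
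\begin{enumerate}
\item If $q<d$, then $e^{p^*}\lesssim D$.
\item If $q=d$, then $e^d\lesssim K^{d-1}D+2^{-K}$.
\item If $q>d\ge3$, then $e^d\lesssim D$.
\item If $q>d=2$, then $e^2\lesssim KD+4^{-K}\delta^2$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $v=u_{t+1}-u_t$ vanishes at all earlier inputs, and $|v(x_t)|=e$. We may assume that $\delta>0$ and $D>0$, since otherwise $e=0$. Apply Lemma~\ref{lem:avg}(2) to $x_t$ and the nearest earlier input. This gives
\[
e\lesssim\sum_{k\ge0}\omega_k,\qquad\omega_k=r_k^{1-d}\int_{Q_k}|\nabla v|,\qquad r_k=2^{-k}\delta.
\]
The function $g=\sum_{k<K}r_k^{1-d}\mathbf 1_{Q_k}$ is everywhere at most twice its largest term, so $\int g^{d/(d-1)}\lesssim K$. By H\"older's inequality,
\begin{equation}\label{eq:log}
\sum_{k<K}\omega_k=\int g|\nabla v|\lesssim K^{1-1/d}\|\nabla v\|_d.
\end{equation}

\smallskip\noindent
(1) We have $\alpha<(d-1)/\kappa$. For $q\ge2$ this is the assumption $q<d$, and for $q<2$ it holds because $\alpha<1/2$. Put $\rho=D^{1/(d-1)}$. The bound \eqref{eq:scale} equals $\rho^\alpha$ at $r=\rho$, and it decays geometrically along dyadic scales on both sides of $\rho$. Thus $e\lesssim\rho^\alpha=D^{1/p^*}$.

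\smallskip\noindent
(2) By \eqref{eq:log} and Lemma~\ref{lem:action}, $e\lesssim K^{1-1/d}D^{1/d}+2^{-K\alpha}$. Raise this to the power $d$ and use $\alpha d=d-1\ge1$.

\smallskip\noindent
(3) By Lemma~\ref{lem:action} and H\"older's inequality,
\[
\omega_k\lesssim\min\bigl\{D^{1/q}r_k^{1-d/q},\ D^{1/2}r_k^{1-d/2}\bigr\}.
\]
The two powers of $r_k$ have opposite signs, and both expressions equal $D^{1/d}$ at the scale $D^{1/d}$. Thus $e\lesssim D^{1/d}$.

\smallskip\noindent
(4) Use \eqref{eq:log} for $k<K$, and $\omega_k\lesssim D^{1/q}r_k^{1-2/q}$ for $k\ge K$. This gives
\[
e\lesssim(KD)^{1/2}+D^{1/q}r_K^{1-2/q}\le(KD)^{1/2}+\max\{D^{1/2},r_K\}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:rates}
Let $d\ge2$, $1<q\le\infty$, and $p>0$. As $m\to\infty$,
\[
\opt_p(\F_{q,d},m)=
\begin{cases}
\Theta\bigl(m^{1-p/p^*}\bigr),&q\ne d\text{ and }p<p^*,\\
\Theta\bigl(m^{1-p/d}(\log m)^{p(d-1)/d}\bigr),&q=d\text{ and }p\le d,\\
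\Theta(\log\log m),&p=d=2<q,\\
\Theta(1),&\text{otherwise.}
\end{cases}
\]
The upper bounds are attained by a learner that does not depend on $p$ or $m$.
\end{thm}

\begin{proof}
The lower bounds follow from Propositions~\ref{prop:diag}, \ref{prop:qd}, and~\ref{prop:plane}, since $\F_{\infty,d}\subseteq\F_{q,d}$ and the optimum is nondecreasing in $m$. For $q=\infty$, note that the construction in Proposition~\ref{prop:diag} with $s=0$ has slopes at most $1/2$.

For the upper bounds we may assume $q<\infty$, because $\F_{\infty,d}\subseteq\F_{d+1,d}$. We use $\minact$. If $q<d$ or $q>d\ge3$, then Lemma~\ref{lem:error} gives $\sum_te_t^{p^*}\lesssim1$. This bounds the loss for $p\ge p^*$, and H\"older's inequality gives $O(m^{1-p/p^*})$ for $p<p^*$.

Suppose that $q=d$. Taking $K=\lceil\log_2m\rceil$ gives $\sum_te_t^d\lesssim(\log m)^{d-1}$, and H\"older's inequality handles $p<d$. For $p>d$ and $D_t>0$, take $K=\lceil\log_2(2+1/D_t)\rceil$ instead. Then $e_t^d\lesssim D_t\log^{d-1}(2+1/D_t)$. Since $D_t\le2d$, this implies $e_t^p\lesssim D_t$.

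Finally, suppose that $q>d=2$. The inputs with $\delta_t\ge r$ are at distance at least $r$ from each other, so there are at most $4/r^2$ of them. Hence the $j$th largest $\delta_t$ is at most $2/\sqrt j$. Taking $K=1$ gives
\[
\sum_te_t^p\lesssim\sum_tD_t^{p/2}+\sum_{j\le m}j^{-p/2}.
\]
This is $O(1)$ for $p>2$ and $O(m^{1-p/2})$ for $p<2$. For $p=2$ we have $\sum_te_t^2\lesssim K+4^{-K}\log m$, and we take $K=\lceil\log_2\log_2m\rceil$.
\end{proof}

Since the learner does not depend on $m$, we obtain the answer to the question of Geneson and Zhou.

\begin{cor}\label{cor:GZ}
Let $d\ge2$ and $1<q\le\infty$. Then $\opt_p(\F_{q,d})<\infty$ if and only if $p>p^*$, or $p=p^*>2$ and $q\ne d$.
\end{cor}

\section{Unequal exponents}\label{sec:unequal}

When the $q_i$ differ, the shape of the worst bumps depends on their height, so cubes no longer suffice. We use two other learners. Both subtract the first label from the target, so by \eqref{eq:basic} we may assume that $|f|\le d$.

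\subsection{Learning one accuracy at a time}

Fix a maximizer $s^*$ of $P$ and a number $c\ge0$ such that $P(s)\le p^*-c|s-s^*|$ for all $s\ge0$. If $\bq$ is not resonant, we take $c>0$, which is possible since $P$ is concave and piecewise linear. Put $S=\max_iq_i'$, and fix $\gamma$ with $0<\gamma<\min_i\min\{1/q_i,1/q_i'\}$. Constants in this subsection may depend on $\gamma$. For a target $f$ and an integer $k\ge0$, define
\[
G_k=\sum_i2^{-k/q_i}|\partial_if|\,\mathbf 1\{|\partial_if|>2^{k/q_i}\},\qquad E_k=2^k\int_\Omega G_k.
\]
Summing a geometric series at each point gives
\begin{equation}\label{eq:Ek}
\sum_{k\ge0}E_k=\sum_i\int_\Omega|\partial_if|\sum_{k:\,2^{k/q_i}<|\partial_if|}2^{k/q_i'}\lesssim\sum_i\int_\Omega|\partial_if|^{q_i}\le d.
\end{equation}

The next lemma combines adaptive piecewise approximation, as in \cite{BS}, with a weighted majority vote \cite{LW} in which mistaken voters are split into copies, as in \cite{AL}. A mistake reveals where a correction is needed, so the learner does not pay to encode its location. This saves a logarithmic factor, which matters at $p=p^*$.

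\begin{lem}\label{lem:interval}
There is a constant $C\ge d$ with the following property. For every $n\ge1$, some online procedure outputs an interval of radius $C2^{-n}$ in each trial, and for every $f\in\F_\bq$ with $|f|\le d$, the number $M_n$ of trials in which this interval misses $f(x_t)$ satisfies
\[
M_n\lesssim2^{np^*}\Bigl(n2^{(d\gamma-c)ns^*}+\sum_{0\le k<nS}2^{((d+1)\gamma-c)|k-ns^*|}E_k\Bigr).
\]
\end{lem}

\begin{proof}
\textbf{Step 1: nested grids.}
Let $K=\lceil nS\rceil$. For $0\le k\le K$, put $\rho_k=|k-ns^*|$ and $\eta_k=2^{-n-\gamma\rho_k}$, so that $\sum_k\eta_k\lesssim2^{-n}$. Let $w_{i,k}$ be the largest power of $2$ that is at most
\[
\max\bigl\{2^{-nq_i'},\ \eta_k2^{-k/q_i}\bigr\}.
\]
Let $\mathcal P_k$ be the partition of $\Omega$ into boxes with sides $w_{i,k}$. By the choice of $\gamma$, the ratio of consecutive terms of $\eta_k2^{-k/q_i}$ lies in $(1/2,1)$. So in passing from $\mathcal P_k$ to $\mathcal P_{k+1}$, each side is unchanged or halved. If side $i$ is halved, then $w_{i,k}\le\eta_k2^{-k/q_i}$. At the last level, $w_{i,K}\le2^{-nq_i'}$. Finally, $w_{i,k}\ge2^{-1-\gamma\rho_k-na_i(k/n)}$, and therefore
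\begin{equation}\label{eq:count}
|\mathcal P_k|\lesssim2^{d\gamma\rho_k+nP(k/n)+k}\le2^{np^*+k+(d\gamma-c)\rho_k}.
\end{equation}

\smallskip\noindent
\textbf{Step 2: a short description of $f$.}
For $B\in\mathcal P_k$ with $k<K$, put $\lambda(B)=\sum_i2^{-k/q_i}\avg_B|\partial_if|$. By Lemma~\ref{lem:avg}(1), every child $B'\in\mathcal P_{k+1}$ of $B$ satisfies
\[
|\avg_{B'}f-\avg_Bf|\le2^d\eta_k\lambda(B).
\]
Call $B$ \emph{heavy} if $\lambda(B)>2d$. We always have $\lambda(B)\le d+\avg_BG_k$, so heavy boxes satisfy $\lambda(B)\le2\avg_BG_k$. By \eqref{eq:count},
\begin{equation}\label{eq:heavy}
\sum_{B\in\mathcal P_k\text{ heavy}}\lambda(B)\le2|\mathcal P_k|\int_\Omega G_k\lesssim2^{np^*+(d\gamma-c)\rho_k}E_k.
\end{equation}

A \emph{term} is a triple $(k,B,j)$ with $B\in\mathcal P_k$ and $j\in\Z$, and it stands for the function $j\eta_k\mathbf 1_B$. We form a list $\mathcal A$ of terms as follows. For each $B\in\mathcal P_0$, round $\avg_Bf$ to a multiple of $\eta_0$. For each child $B'$ of each heavy $B\in\mathcal P_k$, round $\avg_{B'}f-\avg_Bf$ to a multiple of $\eta_{k+1}$. Terms of the first kind have $\log(2+|j|)\lesssim n$, and terms of the second kind have $|j|\lesssim\lambda(B)$.

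At any point, the rounding errors and the omitted differences add up to $O(\sum_k\eta_k)$. By \eqref{eq:basic}, $f$ varies by at most $d2^{-n}$ on each box of $\mathcal P_K$. So the sum of $\mathcal A$ is everywhere within $C2^{-n}$ of $f$, for a constant $C\ge d$ that does not depend on $f$ or $n$.

\smallskip\noindent
\textbf{Step 3: the procedure.}
Let $\pi(k,j)=\frac1{32}(1+\rho_k)^{-2}(1+|j|)^{-2}$, so that $\sum_{k,j}\pi(k,j)\le1/2$. The procedure keeps a weighted collection of lists of terms, starting from the empty list with weight $1$. Each list predicts the sum of its terms at $x_t$. The output interval is centered at a weighted median of these predictions.

The collection changes only after a miss. In that case, lists carrying at least half of the weight are wrong by more than $C2^{-n}$. Replace each list that is wrong by more than $C2^{-n}$ with all of its extensions by one term $(k,B,j)$ such that $x_t\in B$. Each extension receives the fraction $\pi(k,j)$ of the weight of the list it replaces. Thus each miss multiplies the total weight by at most $3/4$.

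If a sublist of $\mathcal A$ is replaced, then it lacks a term of $\mathcal A$ that is nonzero at $x_t$. One of its extensions is therefore again a sublist of $\mathcal A$. So the total weight never falls below $\prod_{(k,B,j)\in\mathcal A}\pi(k,j)$, and
\[
M_n\lesssim\sum_{(k,B,j)\in\mathcal A}\log\frac1{\pi(k,j)}
\lesssim n|\mathcal P_0|+\sum_{k<K}2^{\gamma\rho_k}\sum_{B\in\mathcal P_k\text{ heavy}}\lambda(B).
\]
The claim follows from \eqref{eq:count} and \eqref{eq:heavy}.
\end{proof}

We merge these procedures by intersecting their intervals, in the manner of Lepski's method \cite{Lepski}.

\begin{prop}\label{prop:merge}
If $p>p^*$, then $\opt_p(\F_\bq)<\infty$. The same holds for $p=p^*$ if $\bq$ is not resonant and $\sum_i1/q_i>1$.
\end{prop}

\begin{proof}
Run the procedures of Lemma~\ref{lem:interval} for all $n$. In a given trial, let $I_n$ be the output of procedure $n$, and put $I_0=[-C,C]$. Guess a point of $\bigcap_{n\le r}I_n$, where $r\le\infty$ is the largest index for which this set is nonempty.

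If every interval contains $f(x_t)$, then the guess is exact. Otherwise, let $n\ge1$ be the first index with $f(x_t)\notin I_n$. Then $r\ge n-1$, so $I_{n-1}$ contains both the guess and $f(x_t)$. The error is at most $4C2^{-n}$, and hence the total loss is $O(\sum_n2^{-np}M_n)$.

Since $s^*\le S$, Lemma~\ref{lem:interval} and \eqref{eq:Ek} give $M_n\lesssim n2^{n(p^*+(d+1)\gamma S)}$. If $p>p^*$, the sum is bounded once $\gamma$ is small enough. In the second case of the proposition, $c>0$ and $s^*>0$ by Observation~\ref{obs:P}. Choose $\gamma$ with $(d+1)\gamma\le c/2$. Then
\[
\sum_n2^{-np^*}M_n\lesssim\sum_nn2^{-cns^*/2}+\sum_kE_k\sum_n2^{-c|k-ns^*|/2}.
\]
The inner sum is bounded uniformly in $k$ because $s^*>0$. So the loss is $O(1)$ by \eqref{eq:Ek}.
\end{proof}

\subsection{The critical exponent $p^*=d$}

In the remaining case we return to minimum action. We split the target into layers by the Lipschitz truncation of Acerbi and Fusco \cite{AF}, and apply the projection argument of \cite{DMM} to all layers at once.

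\begin{prop}\label{prop:layers}
If $d\ge3$ and $\sigma=\sum_i1/q_i<1$, then $\opt_d(\F_\bq)<\infty$.
\end{prop}

\begin{proof}
\textbf{Step 1: Lipschitz layers.}
Extend $f$ to $\R^d$ by reflecting in the faces of $\Omega$ and multiplying by a fixed smooth cutoff that equals $1$ on $\Omega$. The extension is continuous, has support in a fixed ball, and satisfies $\int|\partial_if|^{q_i}\lesssim1$.

For $j\ge0$, let $T_j\xi=(2^{j/q_i}\xi_i)_i$, which has determinant $2^{j\sigma}$. The function $v=f\circ T_j^{-1}$ satisfies $\int|\partial_iv|^{q_i}\lesssim2^{-j(1-\sigma)}$. Let $\mathcal M$ be the uncentered maximal operator over cubes. By the weak type $(1,1)$ inequality,
\[
\bigl|\{\mathcal M|\nabla v|>2\}\bigr|\lesssim\int_{\{|\nabla v|>1\}}|\nabla v|\lesssim\sum_i\int|\partial_iv|^{q_i}\lesssim2^{-j(1-\sigma)}.
\]
By Lemma~\ref{lem:avg}(2), $v$ is $O(1)$-Lipschitz on the complement of this set. Extend this restriction to $\R^d$ with the same Lipschitz constant, and compose with $T_j$. The resulting function $F_j$ satisfies $|F_j(\xi)-F_j(\zeta)|\lesssim|T_j(\xi-\zeta)|$, and it equals $f$ outside a set of measure $O(2^{-j})$.

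Put $F_{-1}=0$ and $g_j=(F_j-F_{j-1})\circ T_j^{-1}$. There is a constant $\Lambda$, independent of $f$ and $j$, such that $g_j$ is $\Lambda$-Lipschitz. Moreover, $g_j$ vanishes outside a set of measure $O(2^{-j(1-\sigma)})$. These two facts give
\begin{equation}\label{eq:layers}
\|g_j\|_\infty^d+\int|\nabla g_j|^2\lesssim2^{-j(1-\sigma)}.
\end{equation}
So the series $\sum_jg_j\circ T_j$ converges uniformly. Its partial sums $F_j$ converge to $f$ in measure, so by continuity its sum is $f$ everywhere.

\smallskip\noindent
\textbf{Step 2: the action controls point values.}
Let $\mathcal K$ be the convex set of all sequences $g=(g_j)_{j\ge0}$ of $\Lambda$-Lipschitz functions on $\R^d$, each vanishing outside a set of finite measure, such that
\[
\|g\|^2:=\sum_j2^{j(1-\sigma)/2}\int|\nabla g_j|^2<\infty.
\]
Suppose that $v$ is $2\Lambda$-Lipschitz and vanishes outside a set of finite measure. Then $v$ is bounded and lies in $H^1(\R^d)$. If $|v(\xi)|=h$, then $|v|\ge h/2$ on a ball of radius $h/(4\Lambda)$. Since $d\ge3$, the Sobolev inequality gives $h^d\lesssim\|v\|_{2d/(d-2)}^2\lesssim\int|\nabla v|^2$. Hence, for $g,\tilde g\in\mathcal K$,
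\begin{equation}\label{eq:point}
\sum_j\|g_j-\tilde g_j\|_\infty\lesssim\sum_j\bigl(2^{-j(1-\sigma)/2}\|g-\tilde g\|^2\bigr)^{1/d}\lesssim\|g-\tilde g\|^{2/d}.
\end{equation}
In particular, every $g\in\mathcal K$ represents a function $\sum_jg_j\circ T_j$.

\smallskip\noindent
\textbf{Step 3: the learner.}
Let $\mu_t$ be the infimum of $\|g\|^2$ over all $g\in\mathcal K$ whose function agrees with the labels revealed before trial $t$. The sequence $\mu_t$ is nondecreasing, and it is $O(1)$ by \eqref{eq:layers}. The learner predicts with a consistent $g^t$ such that $\|g^t\|^2\le\mu_t+2^{-t}$.

The midpoint of $g^t$ and $g^{t+1}$ has squared norm at least $\mu_t$. By \eqref{eq:point} and the parallelogram law,
\[
|\hat y_t-f(x_t)|^d\lesssim\|g^{t+1}-g^t\|^2\le2(\mu_{t+1}-\mu_t)+3\cdot2^{-t}.
\]
Summing over $t$ completes the proof.
\end{proof}

\subsection{The classification}

\begin{thm}\label{thm:general}
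Let $d\ge2$, $\bq\in(1,\infty)^d$, and $p>0$. Then $\opt_p(\F_\bq)<\infty$ if and only if $p>p^*$, or $p=p^*>2$ and $\bq$ is not resonant. For $p\le p^*$, we have $\opt_p(\F_\bq,m)=m^{1-p/p^*+o(1)}$.
\end{thm}

\begin{proof}
Propositions~\ref{prop:diag} and~\ref{prop:merge} decide every $p\ne p^*$. They also give the last claim, by H\"older's inequality with exponents slightly larger than $p^*$.

For $p=p^*$ we follow the cases of Observation~\ref{obs:P}. In case (1), the loss is infinite by Proposition~\ref{prop:res}. In case (2), we have $p^*>2$, and the loss is finite by Proposition~\ref{prop:merge}. In case (3), $\bq$ is not resonant and $p^*=d$. If $d\ge3$, the loss is finite by Proposition~\ref{prop:layers}. If $d=2$, it is infinite by Proposition~\ref{prop:plane}, since $\F_{\infty,2}\subseteq\F_\bq$.
\end{proof}

For example, if $d=2$ and $q_1\le q_2$, then $p^*=\max\{2,\,1+q_2'/q_1\}$. In three dimensions, $\bq=(2,2,2)$ has finite loss exactly for $p\ge4$, while the resonant vector $\bq=(2,2,3)$ has finite loss exactly for $p>7/2$.

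\section{Conclusion}\label{sec:conc}

We determined which slice classes on the cube admit bounded worst-case loss, including the behavior at the critical exponent. The diagonal arrangement that makes these classes unlearnable on $\R^d$ also sets the critical exponent on the cube when $q<d$. With suitable cell shapes and moduli, it does so for every choice of $q_1,\dots,q_d\in(1,\infty)$. Divergence at the critical exponent has only two sources, namely resonance and the planar Lipschitz obstruction.

Several questions remain. For unequal exponents we determined the growth of $\opt_p(\F_\bq,m)$ only up to a factor $m^{o(1)}$. What is the exact rate at $p=p^*$ for a resonant vector? Our constants depend on $d$, $p$, and the smoothness exponents, and we do not know their sharp order as $q\to1$ or $q\to d$. Finally, our learners solve infinite-dimensional problems or keep infinitely many hypotheses. We leave open whether the same bounds can be reached in polynomial time per trial.

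\end{document}
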